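# Conditional Lower Bounds for the Core Update in Sparse Boolean Matrix Tri-Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Boolean matrix tri-factorization (BMTF) approximates a binary matrix by a Boolean product $\mathbf W\circ\mathbf S\circ\mathbf H$, where the $r_1\times r_2$ core $\mathbf S$ links row clusters to column clusters. In the block coordinate descent of Kolomvakis, Vandaele and Gillis, each row joins at most $K_W$ clusters, each column joins at most $K_H$, and the update of $\mathbf S$ has worst-case bound $O(2^{r_1r_2})$. We study how far this step can be improved for fixed $K_W,K_H\ge2$. Standard rounding approximates its squared error within a factor $K=K_WK_H$ in polynomial time. We prove that every smaller constant factor is NP-hard, assuming the Unique Games Conjecture, of which a proof was announced in 2026. Under the Satisfiability Hypothesis, we prove for $r_1=r_2$ and every $\varepsilon>0$ that no constant factor below $K-1$ is achievable in time $2^{(r_1r_2)^{K/(K+1)-\varepsilon}}$, and that the exact update cannot be computed in time $2^{(r_1r_2)^{1-\varepsilon}}$, up to polynomial factors.**

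***Index Terms*—Boolean matrix tri-factorization, block coordinate descent, hardness of approximation, exponential-time lower bounds.**

## I. Introduction

Given a binary matrix $\mathbf X$, BMTF looks for binary matrices $\mathbf W$, $\mathbf S$ and $\mathbf H$ whose Boolean product $\mathbf W\circ\mathbf S\circ\mathbf H=\min(1,\mathbf{WSH})$ is close to $\mathbf X$. Kolomvakis, Vandaele and Gillis [1] introduced this model, proved its identifiability for disjoint clusters, and proposed to optimize one factor at a time under sparsity constraints. For fixed sparsity, $\mathbf W$ and $\mathbf H$ can be updated in polynomial time by enumeration. This paper is about the remaining step.

**Definition 1** (Core update). *Let $\mathbf X\in\{0,1\}^{m\times n}$, let $\mathbf W\in\{0,1\}^{m\times r_1}$ have at most $K_W$ ones per row, and let $\mathbf H\in\{0,1\}^{r_2\times n}$ have at most $K_H$ ones per column. The core update with overlaps $(K_W,K_H)$ is the problem*

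$$\min_{\mathbf S\in\{0,1\}^{r_1\times r_2}}\|\mathbf X-\mathbf W\circ\mathbf S\circ\mathbf H\|_F^2 .$$

*An algorithm has ratio $\rho\ge1$ if its objective value is always at most $\rho$ times the minimum.*

In [1] this problem is solved by integer programming, with a worst-case bound of $O(2^{r_1r_2})$. If $K_W=1$, it splits over the rows of $\mathbf S$ and can be solved in time $2^{r_2}(mn)^{O(1)}$. One may hope for a similar saving when the overlaps are small, at least for approximate solutions.

The closest earlier work is that of Miettinen [2], [3], who related such subproblems to positive-negative partial set cover; see [4] for algorithms and hardness results without sparsity constraints. For bounded overlaps, the lower bounds we know of come from the case where $\mathbf S$ is a vector. That case contains vertex cover in $k$-uniform hypergraphs with $k=\max(K_W,K_H)$. Constant ratios below $k-1$ are then NP-hard [5], and so are those below $k$ under the Unique Games Conjecture (UGC) [6]; see also [7]. These bounds involve only one of the overlaps, and their instances can be solved exactly in time $2^{\max(r_1,r_2)}(mn)^{O(1)}$.

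Two features of BMTF stand in the way of stronger bounds. First, each entry of the product reads a full rectangle of $\mathbf S$, so we cannot use an arbitrary hypergraph. This resembles hitting subgraphs by edges, which is less understood than hitting them by vertices [8]. It differs from the rectangular PCPs of [9], whose queries need not fill a rectangle. Second, $\mathbf X$ has no missing entries: writing down $N$ chosen rectangles creates about $N^2$ unwanted ones, whose error hides any multiplicative gap.

**Contribution and outline of the paper.** We overcome both obstacles for all fixed $K_W,K_H\ge2$. Write $K=K_WK_H$.

- Under the UGC and $\mathrm P\ne\mathrm{NP}$, the best constant ratio achievable in polynomial time is exactly $K$ (Proposition 1 and Theorem 1).
- Under the Satisfiability Hypothesis, time $2^{(r_1r_2)^{K/(K+1)-\varepsilon}}$ cannot lower this ratio by more than one, and time $2^{(r_1r_2)^{1-\varepsilon}}$ does not suffice for the exact update (Theorem 2).

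For the overlaps $(2,2)$ used on real data in [1], and $r_1=r_2=r$, the threshold is therefore $4$ under these assumptions, and no constant ratio below $3$ is possible in time $2^{r^{8/5-\varepsilon}}$.

Section II gives the upper bound and states our assumptions. Section III builds hard instances made of rectangles. Section IV removes the unwanted rectangles without increasing the overlaps, and compresses the ranks. Section V proves the theorems, and Section VI concludes.

## II. Upper Bound and Assumptions

From now on, $a=K_W$, $b=K_H$ and $[T]=\{1,\dots,T\}$. Let $A_i$ be the support of the $i$th row of $\mathbf W$, and $B_j$ that of the $j$th column of $\mathbf H$. Then $(\mathbf W\circ\mathbf S\circ\mathbf H)_{ij}$ is the OR of $\mathbf S$ over $A_i\times B_j$. The upper bound is the usual threshold rounding for covering problems [10].

**Proposition 1.** *The core update has a polynomial-time algorithm with ratio $ab$.*

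*Proof.* By linear programming, minimize over $s\in[0,1]^{r_1\times r_2}$ the relaxation

$$\sum_{\mathbf X_{ij}=0}\ \max_{c\in A_i\times B_j}s_c+\sum_{\mathbf X_{ij}=1}\Big(1-\sum_{c\in A_i\times B_j}s_c\Big)_+ ,$$

where an empty maximum is $0$. Draw $\theta$ uniformly in $(0,1/(ab))$, and set $\mathbf S_c=1$ exactly when $s_c>\theta$. A zero of $\mathbf X$ is wrong with probability at most $ab\max s_c$. A one is wrong with probability $(1-ab\max s_c)_+\le(1-\sum s_c)_+$. There are at most $r_1r_2+1$ outcomes, and we return the best. □

**Assumptions.** The Satisfiability Hypothesis (SH) of Stearns and Hunt [11] is equivalent to the following statement [12, Lemma 2.1]: for no $\varepsilon>0$ can 3SAT on formulas of size $n_0$ be decided deterministically in time $2^{O(n_0^{1-\varepsilon})}$. The refutations of the Exponential Time Hypothesis announced in 2026 do not affect SH [12].

A *game* is a bipartite multigraph with a finite alphabet $\Sigma$ and a relation on $\Sigma$ for each edge. Its *value* is the largest fraction of edges satisfied by a labeling of the vertices. It is *unique* if every relation is a bijection. We use two sources of hardness.

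- **(G)** For every $\varepsilon_0>0$, there are an alphabet and a polynomial-time reduction from 3SAT formulas of size $n_0$ to games with $n_0^{1+o(1)}$ edges. The value is $1$ in the yes case and at most $\varepsilon_0$ in the no case. This is a theorem of Moshkovitz and Raz [13].
- **(U)** For every $\varepsilon_0>0$, there is an alphabet for which it is NP-hard to distinguish unique games of value at least $1-\varepsilon_0$ (yes) from those of value at most $\varepsilon_0$ (no). This is the UGC [14]; a proof was announced in [15].

In both cases, a standard construction makes the graph $d$-regular for a constant $d$. Replace each vertex by a cloud with one vertex per incident edge. Put on each cloud a $D$-regular expander with normalized second singular value at most $\lambda$. Replace each edge $e$ by the $D^2$ pairs of expander neighbors of its two copies, keeping its relation. The value does not decrease. For any labeling, the label distribution on the neighbors of a copy is, on average, within $\lambda\sqrt{|\Sigma|}$ in $\ell_1$ of that on its cloud. Hence the value increases by at most $2\lambda\sqrt{|\Sigma|}$, which can be made arbitrarily small.

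## III. Hard Rectangles via Random Walks

We first consider a more flexible problem, in which we choose the rectangles that count and a position may hold several variables. In this section and the next, $a,b\ge2$ are fixed.

**Definition 2** (System). *A system has rows, columns, Boolean variables located at positions (row, column), and a multiset of terms. A term consists of a set $A$ of $a$ rows, a set $B$ of $b$ columns, one variable at each position of $A\times B$, and a target bit. An assignment errs on the term if the OR of these $ab$ variables differs from the target. The error of the system is the least fraction of terms on which an assignment errs. Its degree is the largest number of terms containing a given row or column.*

Rows, columns and variables that occur in no term are discarded. Let $\mu_p$ be the law of a random subset that contains each element independently with probability $p$. The following lemma repackages an argument of Dinur and Safra [16] and of Khot and Regev [6].

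**Lemma 1.** *Let $k\ge2$, $1/k<p<1$ and $\delta>0$. There is an integer $t\ge1$ with the following property. To every family $F$ of subsets of a finite set with $\mu_p(F)\ge\delta$, one can assign a set $J(F)$ of at most $t$ elements, so that any $k$ such families, with their ground sets identified with a set $\Lambda$ by any bijections, have members $x_i\in F_i$ with*

$$\Lambda\setminus(x_1\cup\dots\cup x_k)\subseteq J(F_1)\cap\dots\cap J(F_k).$$

*Proof.* We may replace each family by its closure under taking subsets. The influence of an element is the probability that flipping it changes membership in $F$. By Russo's formula, the influences under $\mu_{p'}$ sum to $-\frac{d}{dp'}\mu_{p'}(F)$. So for some $p'\in[1/k,p]$ their sum is at most $(p-1/k)^{-1}$, while $\mu_{p'}(F)\ge\delta$.

By Friedgut's theorem [17], the indicator of $F$ then agrees, outside an event of probability at most $\delta/(8k)$, with a Boolean function of $x\cap C$, where $|C|\le w$ and $w$ depends only on $k,p,\delta$. This function equals $1$ with probability at least $\delta/2$. Hence, conditionally on some value of $x\cap C$, we have $x\in F$ with probability at least $1-1/(4k)$. Closure under subsets gives

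$$\Pr_{x\sim\mu_{p'}}[x\setminus C\in F]\ge1-1/(4k).$$

Let $J(F)$ consist of $C$ and all elements of influence at least $\tau$. Take a set $D$ disjoint from $J(F)$ with $|D|\le kw$, and add its elements to $x\setminus C$ one at a time. Each intermediate set has law $\mu_{p'}$ conditioned on at most $(k+1)w$ coordinates. So each step leaves $F$ with probability at most $\tau\min(1/k,1-p)^{-(k+1)w}$. For a small enough $\tau=\tau(k,p,\delta)>0$, we obtain

$$\Pr[(x\setminus C)\cup D\in F]\ge1-1/(2k). \tag{1}$$

By monotonicity, (1) also holds for $x\sim\mu_{1/k}$. The bound on the sum of influences bounds $|J(F)|$.

Now take $k$ families, with sets $C_1,\dots,C_k$, and put $D_i=(\bigcup_l C_l)\setminus J(F_i)$. Partition $\Lambda$ uniformly at random into $y_1,\dots,y_k$. By (1), with positive probability $x_i=(y_i\setminus C_i)\cup D_i$ belongs to $F_i$ for all $i$. An element outside $\bigcup_lC_l$ is covered by its own part. An element of $\bigcup_lC_l$ is covered unless it lies in every $J(F_i)$. □

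Rectangles will come from the following observation. Use the start of a walk as a row and its end as a column. The walks that visit a given vertex at a given time then form a rectangle, because their two halves can be chosen independently. The decoding borrows from Dinur's graph powering [18]. In case (G), the test with one special query and the argument with blocked sets are adapted from [5].

**Lemma 2.** *Let $k=ab-1$ in case (G) and $k=ab$ in case (U), and let $1\le\rho<k$. There is $\varepsilon_0>0$ such that, for fixed $d$ and $\Sigma$, the following holds with a constant $\eta>0$. From a $d$-regular game with vertex set $V$, one can compute in polynomial time a number $c$ and a system of bounded degree with $\Theta(|V|)$ terms. Its error is at most $c$ in the yes case and at least $\rho c+\eta$ in the no case.*

*Proof.* Choose a rational $\delta>0$ such that $p=1/k+\delta$ satisfies $\rho(p+\delta)<1-2\delta$. Let $t$ be given by Lemma 1, and set

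$$\gamma=\frac{\delta^{ab}}2,\qquad M=\Big\lceil\frac{a^2+b^2+3}{\gamma}\Big\rceil,\qquad p_0=\frac\delta M,\qquad t'=t\,p_0^{-t},$$

$$L=\lceil2t'^4/\gamma^2\rceil,\qquad \varepsilon_0=\min\{\gamma^2/(2t'^4),\ \delta/L\}.$$

None of these constants depends on $d$ or $\Sigma$.

**Routes and frames.** A *route* $P$ is a walk $z_0,\dots,z_L$, with its edges recorded, together with a left mark $u\in[M]$ and a right mark $u'\in[M]$. Its position is row $(u,z_0)$ and column $(u',z_L)$. Let $\Lambda_P\subseteq\Sigma^{L+1}$ be the set of label sequences that satisfy all edges of the walk.

Let $\Lambda_z$ be the set of maps from the walks of length at most $L$ starting at $z$ to $\Sigma$ such that, whenever one walk extends another by an edge, their two labels satisfy that edge. Suppose $P$ visits $z$ at a specified time $s$. Reading $P$ backwards and forwards from time $s$ turns each $\sigma\in\Lambda_z$ into a sequence $\sigma|_P\in\Lambda_P$.

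A random *frame* is drawn as follows. Choose $s\in\{0,\dots,L\}$ and $z\in V$ uniformly. Then choose, independently and uniformly:

- left halves $\alpha_1,\dots,\alpha_a$, each a mark and a walk of length $s$ ending at $z$;
- right halves $\beta_1,\dots,\beta_b$, each a mark and a walk of length $L-s$ starting at $z$.

Each $P_{ij}=\alpha_i\beta_j$ is a uniform route, independent of $s$. The frame is *proper* if its left marks are distinct and its right marks are distinct. The positions of the $P_{ij}$ then form an $a\times b$ rectangle.

**The system in case (G).** At the position of $P$, place an *inner* variable $(P,s,x)$ for each $s$ and each $x\subseteq\Lambda_{z_s}$, and an *outer* variable $(P,y)$ for each $y\subseteq\Lambda_P$.

A *demand* of a proper frame consists of a variable $(P_{11},y)$ and variables $(P_{ij},s,x_{ij})$ for $(i,j)\ne(1,1)$, such that every $\sigma\in\Lambda_z$ lies in some $x_{ij}$ or satisfies $\sigma|_{P_{11}}\in y$. It is *unmet* if all its variables are $0$. Improper frames have no demands.

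Given an assignment, let $F_{P,s}$ and $F_P$ be the families of sets $x$ and $y$ whose variables are $0$. Define

$$\Psi=\mathbb E_{P,s}[1-\mu_p(F_{P,s})]+M\,\mathbb E_P[1-\mu_{p_0}(F_P)]+M\,\mathbb E_{\rm frame}[\text{number of unmet demands}]. \tag{2}$$

This is a weighted count of erring terms. Each demand is a term with target $1$. Each variable gives a term with target $0$, padded to size $a\times b$ with new rows, columns and variables; the new variables can always be set to $0$.

Every weight is $1/|V|$ times a rational from a fixed finite set. We can therefore replace weights by bounded multiplicities, which gives a system of bounded degree with $\Theta(|V|)$ terms. Its error is $\min\Psi$ divided by the total weight, a computable number between $1$ and a constant. It remains to show that $\min\Psi\le p+\delta$ in the yes case and $\min\Psi>1-2\delta$ in the no case.

**Yes case.** A satisfying labeling induces an element of each $\Lambda_z$ and each $\Lambda_P$. Set a variable to $1$ exactly when its set contains the induced element. Every demand is met, and $\Psi=p+Mp_0=p+\delta$.

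**No case: short lists.** Suppose that $\Psi\le1-2\delta$. Call $(P,s)$ *dense* if $\mu_p(F_{P,s})\ge\delta$. By (2), a uniform pair is dense with probability at least $\delta$. For any nonnegative function $\phi$ of two independent arguments, Jensen's inequality applied twice gives

$$\mathbb E\prod_{i,j}\phi(\alpha_i,\beta_j)\ge\big(\mathbb E_\beta(\mathbb E_\alpha\phi)^a\big)^b\ge(\mathbb E\phi)^{ab}.$$

Apply this for each $(s,z)$, and use convexity once more. All $ab$ pairs $(P_{ij},s)$ of a frame are then dense with probability at least $\delta^{ab}=2\gamma$.

A frame is improper with probability at most $(a^2+b^2)/M$. By (2), it has an unmet demand with probability at most $1/M$, and $\mu_{p_0}(F_{P_{11}})<1/2$ has probability at most $2/M$. So, with probability at least $\gamma$, all pairs are dense and none of these three events occurs. Call such a frame *good*.

Consider a route with $\mu_{p_0}(F_P)\ge1/2$. Call a subset of $\Lambda_P$ *blocked* if it has at most $t$ elements and is contained in no member of $F_P$. Blocked sets are nonempty. If $l$ of them are pairwise disjoint, then $1/2\le(1-p_0^t)^l$, so $l\le p_0^{-t}$. Let $J_P$ be the union of a maximal disjoint collection. It has at most $t'$ elements and meets every blocked set. For dense pairs, put $J_{P,s}=J(F_{P,s})$. All other lists are empty.

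In a good frame, apply Lemma 1 to the $k$ families $F_{P_{ij},s}$ with $(i,j)\ne(1,1)$. It gives sets $x_{ij}$ that cover $\Lambda_z\setminus J_{P_{22},s}$ and whose variables are $0$. Since no demand is unmet, the set $\{\sigma|_{P_{11}}:\sigma\in J_{P_{22},s}\}$ is blocked. Therefore

$$\Pr_{\rm frame}\big[\text{some }\sigma\in J_{P_{22},s}\text{ satisfies }\sigma|_{P_{11}}\in J_{P_{11}}\big]\ge\gamma. \tag{3}$$

**No case: decoding.** For each $(s,z)$, draw a uniform route $P'$ that visits $z$ at time $s$, and then a uniform $\sigma_{s,z}\in J_{P',s}$. For each route $P$, draw a uniform $\tau_P\in J_P$. Say that $P$ *agrees at* $s$ if $\sigma_{s,z_s}$ and $\tau_P$ are defined and $\sigma_{s,z_s}|_P=\tau_P$.

Given $(s,z)$, the routes $P_{11}$ and $P_{22}$ are independent. By (3), we can thus fix the draws so that a uniform $P$ agrees at a uniform $s$ with probability at least $\gamma/t'^2$. By Cauchy–Schwarz, it agrees at two independent times with probability at least $\gamma^2/t'^4$. Hence there are fixed times $s<s'$ at both of which it agrees with probability at least

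$$\gamma^2/t'^4-1/(L+1)>\varepsilon_0 .$$

On this event, the edge from $z_s$ to $z_{s+1}$ is satisfied by the following two labels:

- the label that $\sigma_{s,z_s}$ gives to the walk of length zero;
- the label that $\sigma_{s',z_{s'}}$ gives to the walk $z_{s'},z_{s'-1},\dots,z_{s+1}$.

The first depends only on $z_s$. The second depends only on a walk from $z_{s+1}$ which, given $z_{s+1}$, is independent of the edge. Drawing one such walk for every vertex turns both rules into labelings of $V$. Use one rule on each side of the bipartition, in the better of the two orders. The expected fraction of satisfied edges exceeds $\varepsilon_0$, a contradiction.

**Case (U).** Now $\sigma\mapsto\sigma|_P$ is a bijection from $\Lambda_z$ to $\Lambda_P$. Keep only the outer variables. A demand consists of $ab$ variables $(P_{ij},y_{ij})$ such that every $\sigma\in\Lambda_z$ satisfies $\sigma|_{P_{ij}}\in y_{ij}$ for some $(i,j)$. Put

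$$\Psi=\mathbb E_P[1-\mu_p(F_P)]+M\,\mathbb E_{\rm frame}[\text{number of unmet demands}].$$

In the yes case, take a labeling that violates at most an $\varepsilon_0$ fraction of the edges. Set to $1$ all variables of routes that contain a violated edge, and treat the other routes as before. Every demand is met, and $\Psi\le p+L\varepsilon_0\le p+\delta$.

In the no case, call $P$ dense if $\mu_p(F_P)\ge\delta$. For such $P$, let $J_P=J(F_P)$ and let $J_{P,s}$ be its preimage in $\Lambda_{z_s}$. If $\Psi\le1-2\delta$, then as before a frame is proper, has only dense routes, and has no unmet demand with probability at least $\gamma$. In such a frame, Lemma 1 with $k=ab$ forces the lists $J_{P_{ij},s}$ to have a common element. This gives (3), and the decoding is unchanged. □

## IV. From Systems to Tri-Factorizations

We now transform a system in three steps, each of which nearly preserves its error.

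**Definition 3.** *A system is flat if each position holds at most one variable. For a flat system, let $\Gamma$ be the set of positions used by its terms. Two different terms, with rectangles $A\times B$ and $A'\times B'$, conflict if $A\times B'\subseteq\Gamma$ or $A'\times B\subseteq\Gamma$. A flat system is conflict-free if no two terms conflict.*

In a conflict-free system, every unwanted rectangle $A\times B'$ contains an unused position. Setting the unused positions to $1$ will make all these rectangles harmless.

**One variable per position.** The first step is a dense model argument of the kind used in additive combinatorics; see, e.g., [19].

**Lemma 3.** *Fix $\Delta$ and $\eta>0$. A system of degree at most $\Delta$ with $N$ terms can be transformed in polynomial time into a flat system of bounded degree with $\Theta(N)$ terms, changing the error by at most $\eta$.*

*Proof.* For $g:[T]^2\to\mathbb R$, let $\|g\|_\square=\max_{R,C\subseteq[T]}|\mathbb E[g\,1_{R\times C}]|$. For functions with values in $[0,\Delta]$ and independent uniform $x_i,y_j\in[T]$, we have

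$$\Big|\mathbb E\prod_{i\le a,\,j\le b}g_{ij}(x_i,y_j)-\mathbb E\prod_{i\le a,\,j\le b}g'_{ij}(x_i,y_j)\Big|\le\Delta^{ab-1}\sum_{i,j}\|g_{ij}-g'_{ij}\|_\square. \tag{4}$$

To see this, replace one factor at a time. When all arguments except $x_i,y_j$ are fixed, the other factors form a function of $x_i$ times a function of $y_j$.

Let $\xi>0$ be small. By the weak regularity lemma [20], there is $C_0=C_0(\Delta,\xi)\ge1$ such that every $g:[T]^2\to[0,\Delta]$ satisfies $\|g-\bar g\|_\square\le\xi$, where $\bar g$ is obtained by averaging $g$ on each part of some partition into at most $C_0$ rectangles. Fix a constant $T$ and a map $\chi:[T]^2\to[\Delta]$ such that $\nu_\ell=\Delta\,1_{\chi=\ell}$ satisfies $\|\nu_\ell-1\|_\square\le\xi/C_0$ for all $\ell$. For large $T$, a random map works, by Hoeffding's inequality and a union bound over the $4^T$ rectangles.

Number the variables at each position with distinct elements of $[\Delta]$. Replace each row $i$ by the rows $(i,x)$, $x\in[T]$, and do the same for columns. Consider a term that uses the variable numbered $\ell_{ij}$ at $(i,j)$. For every choice of $(x_i)_{i\in A}$ and $(y_j)_{j\in B}$ with $\chi(x_i,y_j)=\ell_{ij}$ for all $i,j$, create a copy with rows $(i,x_i)$, columns $(j,y_j)$ and the same target. Each new position holds one variable.

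By (4), each term has $(1+O(\xi))T^{a+b}\Delta^{-ab}$ copies. Here and below, the implied constants depend only on $a,b,\Delta$. Given an old assignment, give position $((i,x),(j,y))$ the value of the variable numbered $\chi(x,y)$ at $(i,j)$. This shows that the error increases by at most $O(\xi)$.

Conversely, take a new assignment $S'$, extended arbitrarily to unused positions. For the variable $v$ numbered $\ell$ at $(i,j)$, put

$$g_v(x,y)=\nu_\ell(x,y)\big(1-S'((i,x),(j,y))\big),\qquad \hat g_v=\min(1,\bar g_v).$$

Since $g_v\le\nu_\ell$, the truncation removes mass at most $\xi/C_0$ from each rectangle of the partition. Thus $\|g_v-\hat g_v\|_\square\le2\xi$.

Draw a uniform $x_i$ for every old row and a uniform $y_j$ for every old column. Then set each $v$ to $0$ independently with probability $\hat g_v(x_i,y_j)$. By (4), the probability that all variables of a term are $0$ is within $O(\xi)$ of the fraction of its copies on which $S'$ vanishes. So the error decreases by at most $O(\xi)$. □

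**Removing conflicts.** The next step takes one copy of the system for each bivariate polynomial of small degree, and keeps only non-conflicting terms in each copy. A rectangle identifies its copy. A single position, however, is shared by so many copies that an assignment cannot adapt to the selection.

**Lemma 4.** *Fix $\Delta$ and $\eta>0$. A flat system of degree at most $\Delta$ with $N$ terms can be transformed in polynomial time into a conflict-free system of bounded degree with $\Theta(N)$ terms, changing the error by at most $\eta$.*

*Proof.* Each term conflicts with at most $(a+b)\Delta^2$ others. Color the terms greedily with $D$ colors, where $D$ is a constant power of two, so that conflicting terms have different colors. Let $q\ge D$ be a large constant power of two. Greedily assign elements $u_i\in\mathbb F_q$ to the rows and $v_j\in\mathbb F_q$ to the columns, so that within each term the $u_i$ are distinct and the $v_j$ are distinct.

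Let $\mathcal P$ be the set of the $q^{ab}$ polynomials $f(u,v)$ of degree less than $a$ in $u$ and less than $b$ in $v$. The new rows and columns are the pairs

$$i_f=(i,\,f(u_i,\cdot)),\qquad j_f=(j,\,f(\cdot,v_j)),\qquad f\in\mathcal P.$$

An assignment $S'$ to all new positions gives, for each $f$, an old assignment $S_f(i,j)=S'(i_f,j_f)$.

For fixed $(i,j)$, the pair $(i_f,j_f)$ takes at most $q^{a+b-1}$ values, because the two univariate polynomials share the value $f(u_i,v_j)$. For a term $Q$, consider the set

$$E(Q,S')=\{f\in\mathcal P: S_f\text{ errs on }Q\}.$$

It is determined by $a+b$ field elements, the target, and at most $ab\,q^{a+b-1}$ bits of $S'$. All these sets therefore belong to a family of size $2^{O(q^{a+b-1})}$ that depends only on $a,b,q$.

Partition $\mathcal P$ at random into $D$ classes of equal size. By Hoeffding's inequality, the density of a given set in a given class differs from its density in $\mathcal P$ by more than $\eta$ with probability at most $2\exp(-2\eta^2q^{ab}/D)$. Since $ab>a+b-1$, for large $q$ some partition is accurate within $\eta$ for every class and every set of the family. Fix this partition, which has constant size.

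For each term $Q$ and each $f$ in the class given by the color of $Q$, create a term $(Q,f)$. Its rows are the $i_f$ with $i\in A$, its columns are the $j_f$ with $j\in B$, and its target is that of $Q$.

Copying an old assignment shows that the error does not increase. Conversely, the fraction of new terms on which $S'$ errs is at least $\mathbb E_Q\Pr_f[S_f\text{ errs on }Q]-\eta$. This is at least the old error minus $\eta$.

Finally, suppose that the rows of $(Q,f)$ and the columns of $(Q',f')$ span only used positions. Then $A\times B'\subseteq\Gamma$, and $f(u_i,v_j)=f'(u_i,v_j)$ for all $i\in A$ and $j\in B'$. Interpolation on this $a\times b$ grid gives $f=f'$. So $Q$ and $Q'$ have the same color, and $A\times B'\subseteq\Gamma$ forces $Q=Q'$. □

**Compressing the ranks.** So far, the numbers of rows and columns are proportional to the number of terms. Hashing reduces both.

**Lemma 5.** *A flat system of bounded degree with $N$ terms can be transformed in polynomial time into a flat system on $[r]\times[r]$ with at most $N$ terms and $r^2=\Theta(N\log N)$, changing the error by $o(1)$. If the system is conflict-free, one can instead take $r^2=\Theta(N^{1+1/(ab)}\log N)$ and keep it conflict-free.*

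*Proof.* Let $r$ be a power of two of the stated order, and put $\pi=N/r^2$. Map rows and columns to $[r]$ with a $3ab$-wise independent hash function $h$ from a family of polynomial size. Since the degree is bounded, any given position shares its image with a different position of $\Gamma$ with probability

$$O(1/r+\pi)=o(1). \tag{5}$$

Delete every term that contains such a position. The remaining terms are mapped to an isomorphic system, and the expected number of deletions is $o(N)$. Trying all $h$ proves the first claim.

For the second claim, also delete each remaining term $Q$ for which another remaining term $Q'$ satisfies

$$h(A)\times h(B')\subseteq h(\Gamma). \tag{6}$$

The image is then conflict-free. It suffices to show that each $Q$ is deleted in this way with probability $o(1)$. View $\Gamma$ as a bipartite graph of bounded degree.

There are $O(1)$ terms $Q'\ne Q$ with $B'$ at distance at most $ab$ from $A$. For each of them, $A\times B'$ contains a position outside $\Gamma$. By (5), the probability of (6) is $o(1)$.

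Fix any other $Q'$. If both terms survive the first deletion, then $h$ is injective on $A$ and on $B'$. If (6) also holds, choose one preimage in $\Gamma$ for each of its $ab$ positions. We get a subgraph with $ab$ edges, row degrees at most $b$ and column degrees at most $a$, whose rows hash into $h(A)$ and whose columns hash into $h(B')$. No component meets both $A$ and $B'$.

We take a union bound over these subgraphs. At most $a+b+2ab\le3ab$ hash values are involved, so each vertex outside $A\cup B'$ contributes a factor $O(1/r)$. Since $a,b\ge2$, our choice of $r$ gives $1/r\le\pi^{\max(a,b)}$ for large $N$. Consider a component with $u$ rows, $v$ columns and $e$ edges.

- If it meets $A$, there are $O(1)$ choices for it, and it contributes $O(r^{-v})=O(\pi^{av})=O(\pi^e)$.
- If it meets $B'$, it likewise contributes $O(r^{-u})=O(\pi^{bu})=O(\pi^e)$.
- Otherwise there are $O(N)$ choices, and it contributes $O(Nr^{-u-v})=O(\pi^{1+b(u-1)+a(v-1)})$. This is $O(\pi^e)$, because $e\le b(u-1)+v$.

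The total is $O(\pi^{ab})$ for each $Q'$. Summing over $Q'$ gives $O(N\pi^{ab})=O((\log N)^{-ab})=o(1)$. □

## V. Lower Bounds for the Core Update

**Theorem 1.** *Assume the UGC. For all fixed $K_W,K_H\ge2$ and $1\le\rho<K_WK_H$, it is NP-hard to approximate the core update with ratio $\rho$. This holds even if $r_1=r_2$ and $\mathbf X$ is square with all off-diagonal entries equal to $1$.*

*Proof.* Apply Lemma 2 in case (U), obtaining $c$ and $\eta$. Then apply Lemmas 3 and 4 and the second part of Lemma 5, with a total change in error of at most $\eta'=\eta/(2\rho+2)$. We obtain a conflict-free system on $[r]\times[r]$, with $N'$ terms, say.

Index the rows and columns of $\mathbf X$ by the terms. For a term $Q$ with rectangle $A\times B$, let row $Q$ of $\mathbf W$ be the indicator of $A$, and column $Q$ of $\mathbf H$ the indicator of $B$. Let $\mathbf X_{QQ}$ be the target of $Q$, and let all other entries of $\mathbf X$ be $1$.

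For any $\mathbf S$, the wrong diagonal entries are exactly the terms on which $\mathbf S$ errs. Setting $\mathbf S$ to $1$ outside $\Gamma$ leaves the diagonal unchanged. It also makes every off-diagonal entry correct, because the system is conflict-free. The optimum of the core update is therefore $N'$ times the error of the system.

An algorithm with ratio $\rho$ returns a value at most $\rho(c+\eta')N'$ in the yes case. In the no case it returns at least $(\rho c+\eta-\eta')N'$, which is larger. □

**Theorem 2.** *Assume SH. Fix $K_W,K_H\ge2$ and $\varepsilon>0$, and let $K=K_WK_H$. In each of the following cases, no deterministic algorithm for the core update with $r_1=r_2$ has constant ratio $\rho\ge1$ and running time $2^{O((r_1r_2)^{\theta-\varepsilon})}(mn)^{O(1)}$:*

1. *$\rho<K-1$ and $\theta=K/(K+1)$;*
2. *$\rho=1$ and $\theta=1$;*
3. *$K_W,K_H\ge4$, $\rho<(K_W-2)(K_H-2)-1$ and $\theta=1$.*

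*Proof.* We may assume $\varepsilon<\theta$. Start from a formula of size $n_0$. Lemma 2 in case (G), followed by Lemmas 3 and 4, gives a system with $N\le n_0^{1+o(1)}$ terms. In each case, we build from it in polynomial time a core update with $r_1r_2\le n_0^{1/\theta+o(1)}$, on which ratio $\rho$ decides the formula. The assumed algorithm would then solve 3SAT in time $2^{O(n_0^{1-\varepsilon/2})}$, contradicting SH.

*Case 1.* Use the second part of Lemma 5 and the matrices from the proof of Theorem 1. Here $r_1r_2=O(N^{1+1/K}\log N)$.

*Case 2.* Use the first part of Lemma 5, which leaves $N'$ terms. Give each term one column of $\mathbf H$, with support $B$, and two identical rows of $\mathbf W$, with support $A$. In the two rows of $\mathbf X$ that belong to $Q$, put the target twice in column $Q$, and put one $0$ and one $1$ in every other column. The objective equals $N'(N'-1)$ plus twice the number of erring terms. An exact solution thus reveals the error of the system.

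*Case 3.* Build the system with parameters $(K_W-2,K_H-2)$, and use the first part of Lemma 5. Give the terms distinct tags $(u_Q,v_Q)\in[r]^2$. Add $2r$ row clusters and $2r$ column clusters, both indexed by $[r]\times\{1,2\}$, and put $T_Q=\{(u_Q,1),(v_Q,2)\}$.

Each term gives two rows of $\mathbf W$, with supports $A\cup T_Q$ and $T_Q$, and two columns of $\mathbf H$, with supports $B\cup T_Q$ and $T_Q$. Its $2\times2$ diagonal block in $\mathbf X$ has the target in the top left corner and zeros elsewhere. All other entries of $\mathbf X$ are $1$.

For any $\mathbf S$, the top left entry of this block in the product is the OR of the other three entries and of $\mathbf S$ over $A\times B$. So every term on which the original $r\times r$ part of $\mathbf S$ errs causes at least one wrong entry.

Conversely, extend an assignment as follows. Put zeros between old and new clusters. Between new clusters $(u,l)$ and $(u',l')$, put a $1$ exactly when $l=l'$ and $u\ne u'$. All off-diagonal blocks are then correct, and each erring term causes exactly one wrong entry. The optimum is again $N'$ times the error of the system, and $r_1r_2=9r^2=O(N\log N)$. □

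## VI. Conclusion

We gave conditional limits on the core update of BMTF when clusters overlap on both sides. Under the UGC and $\mathrm P\neq\mathrm{NP}$, simple rounding has the best constant ratio achievable in polynomial time, namely $K=K_WK_H$. Under SH, time $2^{O(r_1+r_2)}(mn)^{O(1)}$ cannot improve this ratio by more than one, although it suffices for the exact update when either side is orthogonal. Under the same hypothesis, the exponent $r_1r_2$ in the bound of [1] cannot be replaced by $(r_1r_2)^{1-\varepsilon}$.

Two gaps remain. We do not know whether ratios between $K-1$ and $K$ become achievable in time $2^{O(r_1+r_2)}(mn)^{O(1)}$, nor whether the exponent $K/(K+1)$ in Theorem 2 can be raised to $1$. Our bounds also concern worst-case sparse factors, and leave open which properties of the factors met in practice make their core easy to update.
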